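# Ratchets in Progressive Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive entropic optimal transport (ProgOT) solves a sequence of entropic problems, each of which moves the source part of the way to the target. It has been suggested that later steps repair the bias of earlier ones. We study how far this can be true for the quadratic cost on the unit cube in dimension $d\ge2$. Let $\tau$ be the sum of the step sizes, and let $\varepsilon$ be a small upper bound on the regularization. For every sequence of step sizes, the worst squared $L^2$ bias, over regularization schedules and over problems with a uniformly strongly convex dual potential, is of order $\min\{1,\tau^2\varepsilon\}$ up to a factor $\log(1/\varepsilon)$. In the lower bound, source and target are equal, and their density lies in $[1/2,2]$ and oscillates at scale $\sqrt\varepsilon$. A schedule that alternates between $\varepsilon$ and almost exact steps then acts as a ratchet, which drives the points along a prescribed incompressible flow. We deduce that, for a generic continuous positive target density and any source density, *every* transport map is the limit of ProgOT estimators along some non-monotone schedules with vanishing regularization. For non-increasing schedules, the factor $\tau^2$ in the upper bound improves to $\tau$.

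## 1 Introduction

The entropic map (Pooladian and Niles-Weed, 2021) is a standard estimator of the optimal transport (OT) map between two distributions. It is easy to compute, but it has a bias that depends on a regularization parameter $\varepsilon$. Kassraie et al. (2024) introduced ProgOT to make this parameter less critical. Their solver moves the source a fraction $\alpha_k$ of the way along an entropic map, solves a new entropic problem from there, and repeats. They hypothesize that the scheme is self-correcting, and so insensitive to its schedules.

Their consistency theorem takes $\alpha_k\asymp n^{-1/d}$ for $n$ samples. With a fixed number of steps, the source then barely moves before the last one. The theorem does not describe what happens when the intermediate steps have a substantial effect.

A single entropic map is now well understood. Its squared bias is $O(\varepsilon\log(1/\varepsilon))$ when the OT map is Lipschitz (Carlier et al., 2023). Kato and Wang (2026) obtain squared risk $O(n^{-2/d}+\varepsilon)$ for bi-Lipschitz maps, doubling sources and $d>4$. Compositions are harder, because a composition of gradients need not be a gradient. Abdelgalil and Georgiou (2024, 2026) study this holonomy. They prove that on a closed manifold, compositions of OT maps between freely chosen measures are dense in the identity component of the diffeomorphism group. Other dynamic constructions are also known to miss the OT map (Lavenant and Santambrogio, 2022; Hertrich et al., 2025).

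ProgOT has much less freedom. Every step has the same target, the user chooses only two scalars per step, and the output is exactly optimal if all the regularizations are zero.

**Our contribution: the worst case of a progressive solver.** We show that the scalar $\varepsilon_k$ alone gives enough control to steer the solver. For the quadratic cost on $[0,1]^d$ with $d\ge2$, we prove that

- for any step sizes with sum $\tau$, the worst-case squared bias is $\min\{1,\tau^2\varepsilon\}$ up to a logarithm, over schedules bounded by a small $\varepsilon$ and problems with a uniformly strongly convex dual potential (Theorem 2);
- for a generic continuous positive target density, ProgOT with suitable vanishing regularization converges to any prescribed transport map (Theorem 3);
- a small ripple on the target makes ProgOT follow any prescribed smooth, compactly supported incompressible flow (Theorem 4).

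The schedules that make the error grow alternate between $\varepsilon$ and exact or almost exact steps. They are not those recommended by Kassraie et al. Section 4 describes what our results imply for the recommended schedules.

## 2 Background

**Optimal transport.** Let $\Omega=[0,1]^d$. For a random vector we write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $W_2$ is the 2-Wasserstein distance. A *transport map* from $\mu$ to $\nu$ is a map $T$ with $T_\#\mu=\nu$. If both measures have densities, a unique transport map $T_0$ minimizes the quadratic cost. It is invertible almost everywhere, and $T_0^{-1}=\nabla\psi$ for a convex dual potential $\psi$ (Brenier, 1991).

**Entropic OT.** Let $I(\pi)$ be the mutual information of a coupling $\pi$. The entropic plan minimizes $\int\frac12|x-y|^2d\pi+\varepsilon I(\pi)$ over couplings of two given measures. The entropic map is $x\mapsto\mathbb E_\pi[Y\mid X=x]$, extended to all $x$ by the dual potentials. Its Jacobian is $\varepsilon^{-1}\mathrm{Cov}_\pi(Y\mid X=x)$.

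**Progressive solvers.** Fix step sizes $\alpha_0,\dots,\alpha_K\in(0,1]$ with $\alpha_K=1$, and a *schedule* $\varepsilon_0,\dots,\varepsilon_K$. Starting from $Z_0\sim\mu$, ProgOT sets
$$Z_{k+1}=(1-\alpha_k)Z_k+\alpha_k\mathscr E^{(k)}(Z_k),$$
where $\mathscr E^{(k)}$ is the entropic map from the law of $Z_k$ to $\nu$ with parameter $\varepsilon_k$. We write $\mathscr T$ for the map $Z_0\mapsto Z_{K+1}$, and $\hat{\mathscr T}_n$ for its version computed from $n$ i.i.d. samples of each measure. The *length* of a group of steps is the sum of their sizes, and
$$\tau=\sum_{k=0}^K\alpha_k$$
is the total length.

We also allow *exact* steps, for which $\varepsilon_k=0$. An exact step uses the OT map when the inputs have densities, and any optimal assignment when they are uniform $n$-point clouds. In the first case every $Z_k$ has a density, so the step is well defined.

## 3 Drift of Progressive Solvers

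Take $\mu=\nu$, so that the correct output is the identity. To first order, an entropic step moves points along $\frac\varepsilon2\nabla\log\nu$ (Sander et al., 2022; Agarwal et al., 2024). Exact steps then restore the distribution. After a single entropic step they also restore each point, since that step is itself an OT map.

After several entropic steps, the distribution returns by a different route, and the points end slightly displaced. If the density has an asymmetric ripple, these displacements have a preferred direction and accumulate. The same principle underlies the ratchets of statistical physics (Reimann, 2002).

### 3.1 Construction

Write $\langle\cdot\rangle$ for the mean over $z\in[0,2\pi]$. Fix $\eta\in(0,1)$, and for $|\lambda|\le\eta$ set
$$p_\lambda(z)=\frac{e^{\eta\cos z-\lambda\sin2z}}{\langle e^{\eta\cos z-\lambda\sin2z}\rangle},\qquad \omega(\lambda)=\frac{3\eta^2\lambda}{2\langle1/p_\lambda\rangle}.$$
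The number $\omega(\lambda)$ will be the speed of the ratchet with tooth shape $p_\lambda$. It is odd in $\lambda$, and $\omega'(0)>0$.

Let $\bar\nu$ be a positive density on $\Omega$ that is a *cosine polynomial*, meaning a finite combination of the functions $\prod_i\cos(\pi m_ix_i)$ with integers $m_i$. Let $u$ be a smooth vector field with compact support in $(0,1)^d$ and $\operatorname{div}(\bar\nu u)=0$. Denote its flow by $\Phi_t$. Choose $\beta>0$ so small that
$$\lambda_i(x)=\omega^{-1}(\beta u_i(x))$$
is defined, using the local inverse at $0$. For $1/h\in\pi\mathbb N$, our target is
$$\nu_h(x)=c_h\,\bar\nu(x)\prod_{i=1}^dp_{\lambda_i(x)}(x_i/h),\tag{1}$$
where $c_h$ normalizes the mass. Since $|\log p_\lambda|\le4\eta$, we have $|\log(\nu_h/\bar\nu)|\le8d\eta$.

**Definition 1 (Ratchet schedule).** Given step sizes and $s\in(0,1)$, a *cycle* has two phases:

- an *active phase*, which uses $\varepsilon=sh^2$ until its length first reaches $3$;
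- an *exact phase*, which uses exact steps until its length first reaches $4\log(1/s)$.

A ratchet schedule consists of consecutive cycles, followed by exact steps.

### 3.2 Theoretical Results

Our upper bounds use one assumption:

**(A)** $\mu$ and $\nu$ have densities on $\Omega$, and $\psi$ is $\Lambda^{-1}$-strongly convex on $\Omega$ for some $\Lambda\ge1$.

It follows from assumptions (A1)–(A3) of Kassraie et al., which bound the densities, the derivatives of $T_0^{-1}$ and the Jacobian of $T_0$. The examples in our lower bounds satisfy (A1)–(A3) with absolute constants.

**Theorem 2 (Worst-case bias).** *Let $d\ge2$. There are $c,\varepsilon_*>0$ depending only on $d$, and a universal $C$, such that the following hold for every $K$, all step sizes, and all $0<\varepsilon\le\varepsilon_*$.*

*(a) Under* **(A)**, *every schedule with $\max_k\varepsilon_k\le\varepsilon$ satisfies*
$$\|\mathscr T-T_0\|^2_{L^2(\mu)}\le C\Lambda^3\tau^2\,d\varepsilon\log(6/\varepsilon).$$
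*If the schedule is non-increasing, $C\Lambda^3\tau^2$ can be replaced by $2\Lambda^2\tau$.*

*(b) There are a smooth density $\nu$ with values in $[1/2,2]$ and a schedule with values in $\{\varepsilon,\varepsilon'\}$ such that, for $\mu=\nu$ and all sufficiently small $\varepsilon'\ge0$,*
$$\|\mathscr T-\mathrm{Id}\|^2_{L^2(\nu)}\ge c\min\{1,\tau^2\varepsilon\}.$$

*(c) Suppose $\tau\ge4$. Use $\varepsilon$ until the length first reaches $3$, and solve every later step exactly. For some density as in (b), and $\mu=\nu$, we still have $\|\mathscr T-\mathrm{Id}\|^2_{L^2(\nu)}\ge c\varepsilon$.*

The error never exceeds $d$, so (a) and (b) match up to the logarithm. For a fixed positive schedule, the risk of $\hat{\mathscr T}_n$ converges to the error of $\mathscr T$ (Lemma 7). More data therefore cannot remove the error in (b). Part (c) shows that even exact later steps need not reduce the order of an early bias.

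The density in Theorem 2 depends on $\varepsilon$. The next result concerns a fixed density. Let $\mathcal D$ be the set of continuous, strictly positive probability densities on $\Omega$, with the uniform norm.

**Theorem 3 (Every transport map is a limit).** *Let $d\ge2$ and $\alpha\in(0,1]$. There is a dense $G_\delta$ set of targets $\nu\in\mathcal D$ with the following property. For every density $\mu$ on $\Omega$ and every transport map $T$ from $\mu$ to $\nu$, there are integers $K_n$ and deterministic positive schedules $(\varepsilon_{n,k})_{k\le K_n}$ such that, with $\alpha_k=\alpha$ for $k<K_n$,*
$$\max_k\varepsilon_{n,k}\to0\qquad\text{and}\qquad\mathbb E\|\hat{\mathscr T}_n-T\|^2_{L^2(\mu)}\to0.$$

The restriction $d\ge2$ is necessary, because every step is non-decreasing when $d=1$. Both the lower bound (b) and Theorem 3 come from the following description of the ratchet.

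**Theorem 4 (The ratchet follows the flow).** *There are $s_0,C>0$, depending only on $(\bar\nu,u,\eta,\beta)$, with the following property. Let $s\le s_0$ and $h\le s^8$. Run a ratchet schedule, with any step sizes, on $(\nu_h,\nu_h)$ or on two uniform $n$-point clouds in $\Omega$ within $W_2$-distance $hs^4$ of $\nu_h$. The $j$th cycle has a coefficient $\theta_j\in[1/64,1/8]$ that depends only on its step sizes. If $t=\beta hs^3\sum_{j\le m}\theta_j\le2$, the position $Z$ after $m$ cycles satisfies*
$$\|Z-\Phi_t(Z_0)\|\le C(st+h).$$
*The bound persists after any number of further exact steps.*

*Proof sketch.* At scale $h$, the problem is close to a product of periodic one-dimensional problems. We solve these to third order in $s$. The first two orders produce no net motion. The third gives a drift proportional to $\omega(\lambda)$, with a coefficient that is positive for all step sizes. Proposition 5 transfers this calculation to the true iterates. Each exact phase resets the distribution, so the errors of successive cycles add up without being amplified by the stability constant. The cycles then form an Euler scheme for $\Phi_t$. Appendix A contains the full proofs. ∎

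**Proposition 5 (Stability near a Gibbs plan).** *Let $\Omega'$ be a convex body and $A,B:\Omega'\to[1/L,L]$. Let $\gamma$ be the probability measure on $\Omega'\times\Omega'$ with density proportional to $A(x)B(y)e^{-|x-y|^2/(2\varepsilon)}$. Let $\pi^0$ have marginals $\pi^0_1,\pi^0_2$ and $\kappa=\mathrm{KL}(\pi^0|\gamma)<\infty$, and put $T^0(x)=\mathbb E_{\pi^0}[Y\mid X=x]$.*

*Let $Z,Z'$ be random points of $\Omega'$ with $Z'\sim\pi_1^0$. Let $\mathscr E$ be the entropic map, with parameter $\varepsilon$, from the law of $Z$ to a probability measure $\nu'$ on $\Omega'$. Then*
$$\|\mathscr E(Z)-T^0(Z')\|\le C_L\big(\|Z-Z'\|+W_2(\nu',\pi^0_2)+\sqrt{\varepsilon\kappa}\big).$$

The proof combines the tilt-stability argument of Divol et al. (2024) with the shadow couplings of Eckstein and Nutz (2022). We use the term $\kappa$ to absorb the effect of the boundary.

## 4 Consequences for the Choice of Schedules

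**Step lengths.** The constant-speed steps of Kassraie et al. have $\tau\asymp\log K$, while their decelerated steps $\alpha_k=1/e$ have $\tau\asymp K$. The two perform similarly in their experiments, but Theorem 2 separates them in the worst case. With decelerated steps, $O(\varepsilon^{-1/2})$ iterations can produce an error of order one. With constant-speed steps, the squared bias under **(A)** is $O(\varepsilon\log(1/\varepsilon)\log^2K)$ for every schedule bounded by $\varepsilon$.

**Regularization schedule.** The scheduler of Kassraie et al. interpolates between two values. When the final value is the smaller one, the second bound of Theorem 2(a) applies and rules out quadratic growth in $\tau$. For $\tau\ge4$, the worst case over non-increasing schedules lies between the orders $\varepsilon$ and $\tau\varepsilon\log(1/\varepsilon)$. We do not close this gap.

**Finite samples.** For $d\ge5$, an empirical measure on $\Omega$ has expected squared $W_2$ error at most $C_dn^{-2/d}$ (Fournier and Guillin, 2015). For fixed $s$, Theorem 4 thus applies to the training points with high probability once $n\gg\varepsilon^{-d/2}$. The same estimates give an out-of-sample lower bound for the parameters analyzed by Kassraie et al.

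**Corollary 6.** *Fix $d\ge5$ and $K$. Take $\varepsilon_k=n^{-1/(2d)}$ for all $k$, and $\alpha_k=n^{-1/d}$ for $k<K$. For all large $n$ there is a smooth density $\nu$ with values in $[1/2,2]$, depending on $n$, such that for $\mu=\nu$,*
$$\mathbb E\|\hat{\mathscr T}_n-\mathrm{Id}\|^2_{L^2(\nu)}\ge c_d\,n^{-1/(2d)}.$$

The rate $n^{-1/d}$ in their Theorem 3 therefore cannot hold, even up to logarithms, with a constant that depends only on $K$, $\Omega$ and the quantities in (A1)–(A3). The estimate of Pooladian and Niles-Weed (2021) on which it rests contains a Fisher information factor, and these assumptions do not control that factor.

## Conclusion

Later steps of ProgOT can restore the target distribution without restoring the optimal map. On the cube in dimension at least two, the remaining squared error has worst-case order $\min\{1,\tau^2\varepsilon\}$ under **(A)**, up to a logarithm. For generic continuous targets, non-monotone schedules can reach every transport map. This contrasts with long-time bounds on the distributions alone, such as those of Feng (2026) for the Sinkhorn divergence flow. It remains open whether a drift of order one can occur for non-increasing schedules with vanishing regularization, or for schedules with a bounded ratio $\max_k\varepsilon_k/\min_k\varepsilon_k$.

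## A Proofs

**Preliminaries.** For measures on $\Omega$ and $\varepsilon\le1$, the optimal entropic value exceeds the unregularized value by at most
$$\delta(\varepsilon)=d\varepsilon\log(6/\varepsilon).\tag{2}$$
This follows by block approximation (Carlier et al., 2017). Divide $\Omega$ into $\lceil1/\varepsilon\rceil^d$ equal cubes. In an optimal coupling, resample the target point within its cube. The cost increases by at most $d\varepsilon$, and the mutual information becomes at most $d\log(2/\varepsilon)$. In particular, the transport cost of the entropic plan is within $\delta(\varepsilon)$ of optimal.

**Notation conventions.** We write $k_s$ for the density of $N(0,sI)$, and $G_s$ for convolution with $k_s$. Probability spaces are enlarged whenever a coupling is needed. In A.2 and A.3, the parameter $s$ is small and constants may depend on $(\bar\nu,u,\eta,\beta)$. They never depend on $s$, $h$ or the step sizes.

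### A.1 Properties of entropic maps

**Lemma 7 (Continuity).** *On $\Omega$, let $Z_j\to Z$ in $L^2$, $\nu_j\to\nu$ weakly, and $0<\varepsilon_j\to\varepsilon$. Let $\mathscr E_j$ and $\mathscr E$ be the corresponding maps. If $\varepsilon>0$, then $\mathscr E_j\to\mathscr E$ uniformly. If $\varepsilon=0$ and $Z$ has a density, then $\mathscr E_j(Z_j)\to\mathscr E(Z)$ in $L^2$.*

*Proof.* For $\varepsilon>0$, the normalized dual potentials are equi-Lipschitz. Any uniform limit solves the limiting Schrödinger system, whose solution is unique up to constants. The formula for the map then gives uniform convergence.

For $\varepsilon=0$, draw $Y_j$ from the entropic plan given $Z_j$, conditionally independently of $Z$. By (2) and uniqueness of the optimal plan, $(Z,Y_j)$ converges in law to $(Z,\mathscr E(Z))$. Approximating $\mathscr E$ by continuous maps in $L^2(\mathrm{Law}\,Z)$ gives $\|Y_j-\mathscr E(Z)\|\to0$. Conclude by Jensen's inequality. ∎

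We use two consequences, both obtained by induction over the steps. For a fixed positive schedule, the output map depends continuously on the input measures, uniformly on $\Omega$. For inputs with densities, replacing the zeros of a schedule by $\varepsilon'$ changes the output by $o(1)$ in $L^2$ as $\varepsilon'\to0$.

*Proof of Proposition 5.* Let $T_\gamma(x)$ and $S_\gamma(y)$ be the two conditional means of $\gamma$. Every exponential tilt of $\gamma(\cdot|x)$ has density at most $L^2$ relative to a Gaussian of covariance $\varepsilon I$ conditioned on $\Omega'$. Conditioning a Gaussian on a convex set does not increase its covariance (Brascamp and Lieb, 1976). All the tilts therefore have covariance at most $L^2\varepsilon I$.

It follows that the centered log-Laplace transform of $\gamma(\cdot|x)$ is at most $L^2\varepsilon|\cdot|^2/2$. The variational formula for entropy gives, for every law $P$,
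$$|\mathrm{mean}(P)-T_\gamma(x)|^2\le2L^2\varepsilon\,\mathrm{KL}(P\,|\,\gamma(\cdot|x)).\tag{3}$$
The same holds for $S_\gamma$.

Let $(Y,Y')$ be an optimal coupling of $\nu'$ and $\pi_2^0$, and let $\pi$ be the entropic plan defining $\mathscr E$. Consider two laws for the Markov chain $Z'-Z-Y-Y'$ and the Markov chain $Z-Z'-Y'-Y$, respectively. Under the first, with expectation $\mathbb E$, we take $(Z,Y)\sim\pi$. Under the second, with expectation $\mathbb E^0$, we take $(Z',Y')\sim\pi^0$. Both keep the given laws of $(Z,Z')$ and $(Y,Y')$.

Let $\pi'$ be the law of $(Z',Y')$ in the first chain, and put
$$H=\mathrm{KL}(\pi'|\gamma)+I(\pi)-I(\pi')\ge0.$$
By data processing, $I(Y';Z\mid Z')\le I(\pi)-I(\pi')$. The chain rule then gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y'|Z,Z')\,\big|\,\gamma(\cdot|Z')\big)\le H.$$
By (3) and symmetry,
$$\|\mathbb E[Y'|Z,Z']-T_\gamma(Z')\|+\|\mathbb E[Z'|Y,Y']-S_\gamma(Y')\|\le C_L\sqrt{\varepsilon H}.\tag{4}$$
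In the second chain, (4) holds with $\kappa$ in place of $H$.

The pair $(Z,Y)$ from the second chain competes with $\pi$ and has mutual information at most $I(\pi^0)$. Hence
$$\varepsilon I(\pi)-\varepsilon I(\pi^0)\le(\mathbb E-\mathbb E^0)[Z\cdot Y].$$
On couplings $\chi$ with the marginals of $\pi^0$, the quantity $\mathrm{KL}(\chi|\gamma)-I(\chi)+\varepsilon^{-1}\int x\cdot y\,d\chi$ is constant. With $\Delta=Z-Z'$ and $\Delta'=Y-Y'$, we obtain
$$\begin{aligned}\varepsilon(H-\kappa)&\le(\mathbb E-\mathbb E^0)[Z\cdot Y-Z'\cdot Y']\\&=(\mathbb E-\mathbb E^0)\big[\Delta\cdot(Y'-T_\gamma(Z'))+\Delta'\cdot(Z'-S_\gamma(Y'))+\Delta\cdot\Delta'\big].\end{aligned}$$
The terms we subtracted have equal expectations in the two chains.

Put $w=\|\Delta\|+\|\Delta'\|$. By (4), the last display is at most $C_Lw(\sqrt{\varepsilon H}+\sqrt{\varepsilon\kappa})+w^2$. Thus $\sqrt{\varepsilon H}\le C_L(w+\sqrt{\varepsilon\kappa})$. Finally, $\mathscr E(Z)=\mathbb E[Y|Z,Z']$ and $T^0(Z')=\mathbb E^0[Y'|Z,Z']$, so the two versions of (4) prove the claim. ∎

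### A.2 The one-dimensional ratchet

**Fluxes.** Let $Y$ have density $\nu$ on a flat torus with normalized Lebesgue measure, and let $D$ be a random displacement. Its *flux* is the field $J$ defined by
$$\int w\cdot J=\int_0^1\mathbb E[w(Y+tD)\cdot D]\,dt\quad\text{for all smooth fields }w.$$
The density of $Y+D$ is $\nu-\operatorname{div}J$, and the mean of $J$ is $\mathbb ED$.

We use two kinds of displacement. In the first, $D=f(Y)$ with $f$ small in $C^1$. In the second, $D$ has conditional density proportional to $A(Y+v)k_s(v)$. With $B=\nu/G_sA$, their fluxes are
$$\begin{aligned}J_f(x)&=\int_0^1\frac{\nu f}{\det(I+t\nabla f)}\big((\mathrm{Id}+tf)^{-1}(x)\big)\,dt,\\J_A(x)&=\int_0^1\!\!\int v\,A(x+(1-t)v)\,B(x-tv)\,k_s(v)\,dv\,dt.\end{aligned}\tag{5}$$
In the second case, $Y+D$ has density $A\,G_sB$.

**Profiles.** For the rest of this subsection the dimension is one and $\nu=p=p_\lambda$. A *family* is a smooth function $f_\lambda(z)$ that is $2\pi$-periodic in $z$. It is *even* or *odd* if $f_{-\lambda}(-z)=\pm f_\lambda(z)$. Remainder estimates hold with any fixed number of derivatives. Put
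$$V=p'/p=-\eta\sin z-2\lambda\cos2z,\qquad U=V''+VV',\qquad M=\langle V(V')^2\rangle.$$
Direct calculation gives $M=\frac32\eta^2\lambda=\langle\omega/p\rangle$, and
$$\begin{gathered}pU=(pV')',\qquad p'''=pU+(pV^2)',\\ \langle V\rangle=\langle U\rangle=0,\qquad\langle UV'\rangle=-\langle VU'\rangle=M.\end{gathered}\tag{6}$$
Give $V^{(j)}$ weight $j+1$. The monomials of weight five and their means are:

| Monomial | $V''''$, $VV'''$, $V'V''$, $V^3V'$ | $V(V')^2$ | $V^2V''$ | $V^5$ |
|---|---|---|---|---|
| Mean | $0$ | $M$ | $-2M$ | $\langle V^5\rangle$ |

Let $\mathcal V$ be the real span of these seven families and $\omega/p$. All its elements are odd. A *profile of type* $(\xi,\zeta,\theta)$ is a family
$$f=\frac s2\xi V+\frac{s^2}8(\xi-2\zeta)U+s^3r,\qquad r\in\mathcal V,\quad\langle r\rangle=\theta M.$$
Convex combinations of profiles are profiles, and their types combine in the same way.

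**Lemma 8 (One periodic step).** *Let $f$ be a profile whose type and term $r$ lie in fixed bounded sets. There is an even family $A$, bounded above and below and with bounded derivatives, such that*

*(i) $J_A-J_f=cs^3\omega+O(s^4)$, where $c$ is bounded and independent of $\lambda$;*

*(ii) with $B=p/G_sA$ and $T=\mathrm{Id}+s(\log G_sB)'$,*
$$T\circ(\mathrm{Id}+f)=\mathrm{Id}+f^++O(s^4),$$
*where $f^+$ is a profile of type $\big(1,\ \xi,\ \theta+(\xi^2-\zeta)/8\big)$. Its third-order term $r^+\in\mathcal V$ is a polynomial function of $(\xi,\zeta,\theta)$ alone.*

*Proof.* Write $f=saV+s^2bU+s^3r$. Let $g$ be the mean-zero primitive of $q_1+sq_2+s^2q_3$, where
$$q_1=(a+\tfrac12)V,\qquad q_2=(b+\tfrac18)U,$$
and $q_3\in\mathcal V$ has mean zero and will be chosen below. Set
$$A=\sum_{j=0}^3\frac{(-s/2)^j}{j!}(e^g)^{(2j)}.$$
Then $\log G_sA=g+O(s^4)$.

*Proof of (i).* Both fluxes in (5) are smooth in $(\sqrt s,\lambda,z)$. Expanding the test function in their definition identifies their Taylor coefficients. With $m_j(y)=\mathbb E[D^j|Y=y]$,
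$$J=\sum_{j=1}^7\frac{(-1)^{j-1}}{j!}(pm_j)^{(j-1)}+O(s^4).\tag{7}$$
For $J_f$ we have $m_j=f^j$. For $J_A$, the conditional moment generating function is $e^{st^2/2}G_sA(y+st)/G_sA(y)$. Up to $O(s^3)$, the nonzero moments are
$$m_1=sq_1+s^2q_2,\quad m_2=s+s^2(q_1'+q_1^2),\quad m_3=3s^2q_1,\quad m_4=3s^2.$$
Therefore
$$\begin{aligned}J_A&=s\big(pq_1-\tfrac12p'\big)+s^2\Big(pq_2-\tfrac12\big(p(q_1'+q_1^2)\big)'+\tfrac12(pq_1)''-\tfrac18p'''\Big)+O(s^3),\\J_f&=s\,apV+s^2\Big(bpU-\tfrac{a^2}2(pV^2)'\Big)+O(s^3).\end{aligned}$$
By (6), the displayed coefficients agree.

At order $s^3$, the terms $q_3$ and $r$ enter only through $m_1$. Omit them for a moment and give $s$ weight $-2$. Then $m_j$ has weight $-j$, and $J/p$ has weight $-1$. It follows that
$$J_A-J_f=s^3p\,(q_3-r+P)+O(s^4),$$
where $P$ is a universal polynomial of weight five in $V,V',\dots$, with coefficients polynomial in $(a,b)$.

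The coefficient of $V^5$ in $P$ is zero. To read it off, formally take $V$ constant and $q_3=r=0$. Then (7) is the expansion of $p\,(1-\mathbb Ee^{-VD})/V$. The two displacements are $D=saV$ and $D\sim N(s(a+\frac12)V,s)$, and both have $\mathbb Ee^{-VD}=e^{-saV^2}$.

By the table, $\langle P-r\rangle=cM$ with $c$ independent of $\lambda$. Choose $q_3=r-P+c\,\omega/p$. This has mean zero and gives (i).

*Proof of (ii).* Put $w=V-g'$. Expanding the heat kernel gives
$$(\log G_sB)'=w+\tfrac s2(w''+2ww')+s^2P_1+O(s^3),$$
where $P_1$ is a universal polynomial of weight five in $w,w',\dots$. Substitute this in
$$T\circ(\mathrm{Id}+f)-\mathrm{Id}=f+s(\log G_sB)'\circ(\mathrm{Id}+f).$$
The coefficient of $s$ is $V/2$. The coefficient of $s^2$ is
$$-\tfrac18U+\tfrac12(\tfrac12-a)V''+\big((\tfrac12-a)^2+a(\tfrac12-a)\big)VV'=(\tfrac18-\tfrac a2)U.$$
The coefficient $r^+$ of $s^3$ is $r-q_3$ plus a polynomial of weight five determined by $(a,b)$. Since $r-q_3=P-c\omega/p$, it lies in $\mathcal V$ and has the stated dependence.

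It remains to compute its mean. The function $T-\mathrm{Id}$ is the derivative of a periodic function. A change of variables therefore gives $\langle(f^+-f)(1+f')\rangle=O(s^4)$. Taking the coefficient of $s^3$ and using (6),
$$\langle r^+\rangle-\langle r\rangle=\Big(\frac b2-a\Big(\frac18-\frac a2\Big)\Big)M=\frac{\xi^2-\zeta}8M.\qquad∎$$

Starting from $f_0=0$, define $f_{k+1}=(1-\alpha_k)f_k+\alpha_kf_k^+$. Let $(\xi_k,\zeta_k,\theta_k)$ be the type of $f_k$.

**Lemma 9 (The drift is positive).** *For any step sizes, the types stay in $[0,1]^2\times[0,1/8]$ and the third-order terms stay bounded. If $\sum_{j<k}\alpha_j\ge3$, then $\theta_k\ge1/64$.*

*Proof.* We have $\xi_{k+1}=(1-\alpha_k)\xi_k+\alpha_k$ and $\zeta_{k+1}=(1-\alpha_k)\zeta_k+\alpha_k\xi_k$. For $\Delta_k=\xi_k^2-\zeta_k$, this gives
$$\Delta_{k+1}=(1-\alpha_k)\Delta_k+\xi_{k+1}(\xi_{k+1}-\xi_k)\ge0,\qquad8\theta_{k+1}=8\theta_k+\alpha_k\Delta_k.$$
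Summing,
$$8\theta_k+\Delta_k=\sum_{j<k}\xi_{j+1}(\xi_{j+1}-\xi_j)\in[\xi_k^2/2,\,1].$$
This bounds the types, and Lemma 8(ii) then bounds the third-order terms. It also gives
$$8\theta_{k+1}\ge(1-\alpha_k)8\theta_k+\alpha_k\xi_k^2/2.$$
When the length first reaches $1$, it is less than $2$, and from then on $\xi_k\ge1-e^{-1}$. After a further length of $1$, we have $8\theta_k\ge\frac12(1-e^{-1})^3>\frac18$. ∎

### A.3 Proof of Theorem 4

In this subsection we dilate space by $1/h$. The domain becomes $\Omega_h=[0,1/h]^d$ and the active regularization becomes $s$. Densities are relative to normalized Lebesgue measure. We assume $h\le s^8$.

Extend $\bar\nu$ and $u$ to be $2$-periodic, with $\bar\nu$ even in every coordinate, and $u_i$ odd in the $i$th coordinate and even in the others. The extensions are smooth and satisfy $\operatorname{div}(\bar\nu u)=0$. For an odd family $f$ and an even family $A$, define
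$$\mathbf f(x)=\big(f_{\lambda_i(hx)}(x_i)\big)_{i\le d},\qquad\mathbf A(x)=\prod_iA_{\lambda_i(hx)}(x_i),\qquad\mathbf B=\nu_h/G_s\mathbf A.$$
These functions and $\nu_h$ live on the torus of side $2/h$. The scalar ones are invariant under reflection in the faces of $\Omega_h$. For a profile $f$, the map $\mathrm{Id}+\mathbf f$ commutes with these reflections and preserves $\Omega_h$. Let $\mathsf r:\mathbb R^d\to\Omega_h$ be the $1$-Lipschitz map that folds space by these reflections.

**Lemma 10 (Matching the marginals).** *For $f$ and $A$ as in Lemma 8, and on $\Omega_h$,*
$$W_2\big(\mathbf A\,G_s\mathbf B,\ (\mathrm{Id}+\mathbf f)_\#\nu_h\big)\le Cs^4.$$
*For $\theta\in[0,1]$, let $\Sigma_\theta$ be the map $\mathrm{Id}+\mathbf f$ with $f=s^3\theta\omega/p$. Then $W_2((\Sigma_\theta)_\#\nu_h,\nu_h)\le Cs^4$.*

*Proof.* By folding, it suffices to work on the torus. In each claim we compare two displacements whose one-dimensional fluxes differ by $cs^3\omega+O(s^4)$. For the second claim, the other displacement is zero and $c=\theta$.

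Evaluate (5) at a point $x$, and freeze $\bar\nu(h\,\cdot)$ and $\lambda(h\,\cdot)$ at their values there. At a point $x'$, freezing changes $\nu_h,\mathbf f,\nabla\mathbf f,\mathbf A,\mathbf B$ by $O(h(1+|x-x'|))$. The difference of the two fluxes is therefore
$$\mathcal J(hx,x)+O(h),$$
where $\mathcal J(y,\cdot)$ is $c_h\bar\nu(y)$ times the flux difference of the frozen, $2\pi$-periodic problem. The field $\mathcal J$ has bounded derivatives of every order.

In the frozen problem the coordinates are independent. The two displaced densities are products of factors that agree up to $O(s^4)$, and the mean displacements can be computed one coordinate at a time. Since $\omega(\lambda_i)=\beta u_i$,
$$\operatorname{div}_z\mathcal J=O(s^4),\qquad\langle\mathcal J\rangle=c_hcs^3\beta\,\bar\nu u+O(s^4).$$
Let $N=\Delta_z^{-1}(\mathcal J-\langle\mathcal J\rangle)$ and $S_{ij}=\partial_{z_j}N_i-\partial_{z_i}N_j$. Then
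$$\mathcal J_i=\langle\mathcal J_i\rangle+\partial_{z_i}\Delta_z^{-1}\operatorname{div}_z\mathcal J+\sum_j\partial_{z_j}S_{ij}.$$
Evaluate this at $(hx,x)$. The first term is within $O(s^4)$ of a divergence-free field. The second is $O(s^4)$, because the periodic Green function has an integrable gradient. The third is within $O(h)$ of $\sum_j\partial_{x_j}[S_{ij}(hx,x)]$, which is divergence-free by antisymmetry.

The two densities thus differ by the divergence of a field of size $O(s^4)$. Both are bounded below. Their linear interpolation solves a continuity equation with velocity $O(s^4)$, which bounds their $W_2$ distance. ∎

From now on, the target $\nu'$ used by the solver satisfies $W_2(\nu',\nu_h)\le s^4$.

**Lemma 11 (Active steps).** *Let $X\sim\nu_h$ and $\|Z_0-X\|\le2s^4$. After $k$ steps with regularization $s$ and total length at most $4$,*
$$\|Z_k-X-\mathbf f_k(X)\|\le Cs^4.$$

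*Proof.* Apply Lemma 8 to $f_k$. By Lemma 10, there is $Z'$ with density $\mathbf A\,G_s\mathbf B$ on $\Omega_h$ such that $\|Z'-X-\mathbf f_k(X)\|\le Cs^4$. Given $Z'$, draw $\tilde Y\in\mathbb R^d$ with density proportional to $\mathbf B(y)k_s(Z'-y)$.

Let $\pi^0$ be the law of $(Z',\mathsf r(\tilde Y))$. Its density is $\mathbf A(x)\mathbf B(y)k^N(x,y)$, where
$$k^N(x,y)=\sum_{\mathsf r(\tilde y)=y}k_s(x-\tilde y)$$
is the symmetric Neumann heat kernel. Its second marginal is $\mathbf B\,G_s\mathbf A=\nu_h$.

Let $\gamma$ be the law of $(Z',\tilde Y)$ conditioned on $\tilde Y\in\Omega_h$. It has the form required by Proposition 5, with bounded $L$. For any $v$, the proportion of $x\in\Omega_h$ with $x+v\notin\Omega_h$ is at most $Ch|v|$. Hence
$$\mathbb P(\tilde Y\notin\Omega_h)+\|\tilde Y-\mathsf r(\tilde Y)\|^2\le Ch.$$
In each coordinate, $y$ is the closest of its mirror images to $x$, and these images form two progressions with gap $2/h$. Thus $1\le k^N/k_s\le C$, and
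$$\mathrm{KL}(\pi^0|\gamma)\le\int\log\frac{k^N}{k_s}\,d\pi^0\le C\int\Big(1-\frac{k_s}{k^N}\Big)d\pi^0=C\,\mathbb P(\tilde Y\notin\Omega_h)\le Ch.$$

By freezing coefficients, $\mathbb E[\tilde Y|Z'=x]=\mathbf T(x)+O(h)$, where $\mathbf T(x)=(T_{\lambda_i(hx)}(x_i))_i$. This map is $C$-Lipschitz, and Lemma 8(ii) gives
$$\mathbf T\circ(\mathrm{Id}+\mathbf f_k)=\mathrm{Id}+\mathbf f_k^++O(s^4).$$
Put $e_k=\|Z_k-X-\mathbf f_k(X)\|$. Proposition 5 and $\sqrt h\le s^4$ now yield
$$\|\mathscr E^{(k)}(Z_k)-X-\mathbf f_k^+(X)\|\le C(e_k+s^4).$$
So $e_{k+1}\le(1+C\alpha_k)e_k+C\alpha_ks^4$, and the bound on the length finishes the proof. ∎

**Lemma 12 (One cycle).** *Suppose a cycle starts from $Z$ with $W_2(\mathrm{Law}\,Z,\nu_h)\le2s^4$. Let $\theta\in[1/64,1/8]$ be the last coordinate of the type at the end of its active phase. All subsequent exact steps move toward the same $Y\sim\nu'$, and*
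$$\|Y-\Sigma_\theta(Z)\|\le Cs^4.$$
*The position $Z^+$ at the end of the cycle satisfies $\|Z^+-Y\|\le s^4$. In particular, it satisfies the hypothesis of the lemma again.*

*Proof.* Choose $X\sim\nu_h$ with $\|Z-X\|\le2s^4$. Let $\tilde Z$ and $f$ be the position and profile at the end of the active phase. The family $f-s^3\theta\omega/p$ has mean zero. Let $\phi$ be its mean-zero primitive, and put
$$\Psi(x)=\tfrac12|x|^2+\sum_i\phi_{\lambda_i(hx)}(x_i).$$
For small $s$, we have $\frac12I\preceq\nabla^2\Psi\preceq2I$ and $\nabla\Psi\circ\Sigma_\theta=\mathrm{Id}+\mathbf f+O(s^4)$. By Lemma 10, there is $W\sim\nu'$ with $\|W-\Sigma_\theta(X)\|\le Cs^4$. Lemma 11 then gives $\|\tilde Z-\nabla\Psi(W)\|\le Cs^4$.

Let $Y\sim\nu'$ be the optimal partner of $\tilde Z$ chosen by the first exact step. We use the standard strong-convexity argument (see Manole et al., 2024). Optimality gives $\mathbb E[\tilde Z\cdot(Y-W)]\ge0$, while
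$$0=\mathbb E[\Psi(Y)-\Psi(W)]\ge\mathbb E[\nabla\Psi(W)\cdot(Y-W)]+\tfrac14\|Y-W\|^2.$$
Hence $\|Y-W\|\le4\|\tilde Z-\nabla\Psi(W)\|\le Cs^4$. Since $\Sigma_\theta$ is $C$-Lipschitz, the first estimate follows.

For $t\in(0,1]$ and any $Y'\sim\nu'$,
$$\mathbb E\big[((1-t)\tilde Z+tY)\cdot(Y'-Y)\big]\le-\tfrac t2\|Y'-Y\|^2.$$
So $Y$ is the unique optimal partner at every later exact step. The exact phase multiplies the distance to $Y$ by at most $e^{-4\log(1/s)}=s^4$. Initially this distance is $\|\tilde Z-Y\|\le Cs\le1$. ∎

*Proof of Theorem 4.* We pass to coordinates that count mass along the ripple. Let $v_\lambda$ be the mean-zero primitive of $p_\lambda-1$, and put $H=\mathrm{Id}+\mathbf v$. This map is $C$-Lipschitz and within $C$ of the identity. Since $1+v'=p$,
$$H(\Sigma_\theta(x))-H(x)=s^3\theta\beta\,u(hx)+O(s^4).$$
Let $\Xi_j$ be the value of $hH$ at the position after $j$ cycles. Put $t_j=\beta hs^3\theta_j$, where $\theta_j$ is the coefficient of the $j$th cycle. Lemma 12 and $\theta_j\ge1/64$ give
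$$\|\Xi_j-\Xi_{j-1}-t_ju(\Xi_{j-1})\|\le Chs^4\le Cs\,t_j.$$
The exact flow satisfies the same recursion with error $Ct_j^2\le Cs\,t_j$. For $t=\sum_{j\le m}t_j\le2$, Grönwall's inequality yields $\|\Xi_m-\Phi_t(\Xi_0)\|\le Cst$.

In the original units, $\Xi_j$ differs from the position by at most $Ch$. Further exact steps move that position by at most $hs^4$ in $L^2$. ∎

### A.4 Proofs of the lower bounds

Take $\bar\nu=1$ and $\eta=(\log2)/(8d)$, so that $\frac12\le\nu_h\le2$. We will fix a small constant $s_*$. For every sufficiently small $\varepsilon$, we can choose $1/h\in\pi\mathbb N$ with $s=\varepsilon/h^2\in[s_*/2,s_*]$ and $h\le s^8$. Then $h\asymp\sqrt\varepsilon$.

We first record a consequence of Lemma 11 for $u=0$. Suppose that a run of active steps starts from inputs as in Theorem 4, has length at most $4$, and ends with a full step. The final profile has $\xi=1$, so it equals $-\frac s2\eta\sin z+O(s^2)$. For small $s_*$, in the original units,
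$$\|Z_{\mathrm{end}}-Z_{\mathrm{start}}\|\ge h(cs-Cs^2)\ge c'\sqrt\varepsilon.\tag{8}$$

*Proof of Theorem 2(b).* Fix a nonzero, smooth, compactly supported, divergence-free $u$. Such a field exists because $d\ge2$. There are $c_*,t_*\in(0,1]$ such that
$$\|\Phi_t-\mathrm{Id}\|_{L^2(\nu_h)}\ge c_*t\qquad(t\le t_*).$$
Choose $s_*$ so that $Cs_*\le c_*/2$ in Theorem 4.

Each cycle has length less than $5+4\log(2/s_*)$. Run as many cycles as the step sizes allow, subject to $t\le t_*$, and make the remaining steps exact. If $\tau$ exceeds a large constant $\tau_0$ and $\varepsilon$ is small, then $t\ge c\min\{1,\tau h\}$, and
$$\|\mathscr T-\mathrm{Id}\|_{L^2(\nu_h)}\ge c_*t/2-Ch\ge c_*t/4.$$
If $\tau\le\tau_0$, take $u=0$ instead. Make every step exact except the last, and apply (8). In both cases, Lemma 7 lets us replace the zeros by any sufficiently small $\varepsilon'$. ∎

*Proof of Theorem 2(c).* Use the same nonzero $u$. Since $\tau\ge4$, the active phase ends before the last step. The output is therefore the variable $Y$ of Lemma 12. In dilated units, $\|\Sigma_\theta(Z_0)-Z_0\|\ge cs^3$. The error in the original units is at least $h(cs^3-Cs^4)\ge c'\sqrt\varepsilon$ for small $s_*$. ∎

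*Proof of Corollary 6.* Take $u=0$ and $\varepsilon=n^{-1/(2d)}$. With probability at least $1/2$, both empirical measures are within $Cn^{-1/d}=C\varepsilon^2$ of $\nu_h$. For large $n$, this is less than $hs^4$, and $\tau\le2$. So (8) holds on the training points.

Each entropic map is $(d/\varepsilon)$-Lipschitz. Hence $\hat{\mathscr T}_n$ has Lipschitz constant at most $(d/\varepsilon)(1+d\varepsilon)^K\le2d/\varepsilon$ for large $n$. Passing from the empirical source to $\nu_h$ changes the $L^2$ error by $O(\varepsilon)$, which is negligible compared with $\sqrt\varepsilon$. ∎

### A.5 Proof of Theorem 3

The following approximation result is classical (see Brenier and Gangbo, 2003). We include the argument for the form we need.

**Lemma 13.** *For $d\ge2$, there are countably many time-one maps $\sigma_j$ of smooth divergence-free fields, compactly supported in $(0,1)^d$, whose finite compositions are $L^2$-dense among the Lebesgue-preserving maps of $\Omega$.*

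*Proof.* Let $\sigma$ preserve Lebesgue measure, and let $(Q_b)$ be a dyadic grid. Approximate the partition $(\sigma^{-1}Q_b)$ in measure by a partition into unions of finer dyadic cubes, with the same volumes. Choose a permutation of the finer cubes that sends the $b$th union onto $Q_b$. Every map inducing this permutation is close to $\sigma$ when the grids are fine enough.

The permutation is a product of swaps of adjacent cubes. Each swap is induced by a half-turn, in a coordinate plane, of the box formed by the two cubes. In centered coordinates with half-sides $a,b$, put
$$\varrho=\big((x_1/a)^{2q}+(x_2/b)^{2q}\big)^{1/q}.$$
This function is even and homogeneous of degree two. All nonzero orbits of its Hamiltonian field therefore have the same period, and the half-period map is the half-turn. Multiply the field by a cutoff that depends only on $\varrho,x_3,\dots,x_d$ and vanishes near $\varrho=0$. This keeps it divergence-free and supports it inside the box. For large $q$ and suitable cutoffs, its flow approximates the half-turn in $L^2$.

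Composition is $L^2$-continuous on measure-preserving maps. It remains to take a countable dense set of time-one maps. ∎

*Proof of Theorem 3.* For $\nu\in\mathcal D$, let $R_\nu$ be the Knothe–Rosenblatt map from Lebesgue measure to $\nu$, whose inverse is given by the successive conditional distribution functions. It is a homeomorphism of $\Omega$. Both $R_\nu$ and its inverse depend continuously on $\nu$ in the uniform norm, and both are smooth when $\nu$ is smooth. Put $\sigma_j^\nu=R_\nu\circ\sigma_j\circ R_\nu^{-1}$.

For a finite list $\mathbf e$ of regularizations, let $S^{\mathbf e}_{\mu,\nu}$ be the composition of the corresponding steps of size $\alpha$. Let $O_{j,l}$ be the set of $\nu\in\mathcal D$ for which some list with entries in $(0,1/l]$ satisfies
$$\|S^{\mathbf e}_{\nu,\nu}-\sigma_j^\nu\|_{L^2(\nu)}<1/l.$$
This set is open by Lemma 7.

It is also dense. Cosine polynomials are dense in $\mathcal D$, so fix one, $\bar\nu$. Then $\sigma_j^{\bar\nu}=\Phi_1$ for a field $u$ as in Section 3.1. For small $\eta$, all the densities $\nu_h$ are uniformly close to $\bar\nu$, and all the maps $\sigma_j^{\nu_h}$ are uniformly close to $\Phi_1$. Next choose $s$ small, then $h$ small, and run cycles until $t$ first reaches $1$. Theorem 4 and Lemma 7 show that $\nu_h\in O_{j,l}$.

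The space $\mathcal D$ is open in a complete metric space. By Baire's theorem, $\bigcap_{j,l}O_{j,l}$ is a dense $G_\delta$ set. Fix $\nu$ in it and a source density $\mu$. Let $\mathcal R$ be the set of transport maps that, for every $l$, lie in the $L^2(\mu)$-closure of the maps $S^{\mathbf e}_{\mu,\nu}$ with entries in $(0,1/l]$. This set is closed. It contains $T_0$, by taking many exact steps and applying Lemma 7.

Suppose $S^{\mathbf e_i}_{\mu,\nu}\to T\in\mathcal R$, and let $\mathbf e'$ witness $\nu\in O_{j,l}$. The laws of the outputs converge to $\nu$. Lemma 7 therefore gives, for the concatenated lists,
$$S^{\mathbf e_i\mathbf e'}_{\mu,\nu}\longrightarrow S^{\mathbf e'}_{\nu,\nu}\circ T.$$
The limit is within $1/l$ of $\sigma_j^\nu\circ T$. Since $l$ is arbitrary, $\sigma_j^\nu\circ T\in\mathcal R$. By Lemma 13, $\mathcal R$ contains $\sigma\circ T_0$ for every $\nu$-preserving $\sigma$. Every transport map $T$ has this form, with $\sigma=T\circ T_0^{-1}$.

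Finally, take lists with entries in $(0,1/l]$ whose maps converge to $T$, and append a full step with regularization $1/l$. The OT map from $\nu$ to itself is the identity, so the limit is still $T$ by Lemma 7. For each fixed $l$, the empirical map converges uniformly to the population map almost surely. Bounded convergence and a sufficiently slow choice of $l=l(n)\to\infty$ complete the proof. ∎

### A.6 Proof of Theorem 2(a)

Let $X=Z_0$, $Y^*=T_0(X)$ and $N=X-Y^*/\Lambda$. For any $Y\sim\nu$ coupled with $X$, strong convexity of $\psi$ and equality of the laws give
$$\mathbb E[X\cdot(Y^*-Y)]\ge\tfrac1{2\Lambda}\|Y^*-Y\|^2=\tfrac1\Lambda\mathbb E[Y^*\cdot(Y^*-Y)].$$
Thus $R(Y):=\mathbb E[N\cdot(Y^*-Y)]\ge0$.

Draw $Y_k$ from the $k$th plan given $Z_k$, conditionally independently of $X$. Write $\bar Y_k=\mathbb E[Y_k|X]=\mathscr E^{(k)}(Z_k)$. Define
$$\chi_k=\prod_{j<k}(1-\alpha_j),\qquad c_k=1-\chi_k+\frac{\chi_k}\Lambda,\qquad a_k=\frac{\alpha_k}{c_{k+1}},\qquad Q_k=\frac{Z_k-\chi_kN}{c_k}.$$
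The sequence $c_k\in[1/\Lambda,1]$ is non-decreasing. We have $a_k\in(0,1]$, $a_K=1$, $\sum_ka_k\le\Lambda\tau$, and
$$Q_0=Y^*,\qquad Q_{k+1}=(1-a_k)Q_k+a_k\bar Y_k,\qquad Q_{K+1}=\mathscr T(X).$$
Up to a constant independent of the coupling, the $k$th transport cost divided by $c_k$ is
$$F_k(Y)=\tfrac12\|Q_k-Y\|^2+\frac{\chi_k}{c_k}R(Y)\ge0.$$
The coefficient $\chi_k/c_k$ is non-increasing. Put $\delta=\Lambda\delta(\varepsilon)$.

**Non-increasing schedules.** Set $\varepsilon_{K+1}=0$, and let $E_k$ be the infimum of $F_k(Y)+(\varepsilon_k/c_k)I(X;Y)$ over $Y\sim\nu$. For $k\le K$, data processing shows that $Y_k$ attains it. By (2), $E_0\le\delta$. Using $Y_k$ as a competitor at step $k+1$ gives
$$E_{k+1}\le E_k-\tfrac12a_k(2-a_k)\|\bar Y_k-Q_k\|^2.$$
Hence $\sum_ka_k\|\bar Y_k-Q_k\|^2\le2\delta$. By Cauchy–Schwarz, $\|Q_{K+1}-Q_0\|^2\le2\Lambda\tau\delta$.

**Arbitrary schedules.** Now let $E_k=\inf_YF_k(Y)$, so that $F_k(Y_k)\le E_k+\delta$ by (2). Add a dummy step with $Q_{-1}=\bar Y_{-1}=Y^*$, $a_{-1}=1$ and $E_{-1}=0$. For $-1\le j<k$, using $Y_j$ (or $Y^*$) as a competitor at step $k$ gives
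$$E_k\le E_j+\delta+\tfrac12\|Q_k-\bar Y_j\|^2-\tfrac12\|Q_j-\bar Y_j\|^2.$$
Fix $k$, and write $\ell_j=\|Q_k-Q_j\|$ and $\gamma_j=E_j-E_k+\delta$. Expanding $\ell_{j+1}^2$ and using the last display,
$$(1-a_j)\ell_j^2+\|Q_{j+1}-Q_j\|^2\le\ell_{j+1}^2+2a_j\gamma_j.$$
If $a_j\le\frac12$, use $(1-a_j)^{-1}\le1+2a_j$. Otherwise use $\ell_j^2\le2\ell_{j+1}^2+2\|Q_{j+1}-Q_j\|^2$. In both cases,
$$\ell_j^2\le(1+6a_j)\ell_{j+1}^2+2a_j(1+2a_j)\gamma_j.$$
Iterating from $\ell_k=0$, whenever $\sum_{j=i}^{k-1}a_j\le4$ we obtain
$$\|Q_k-Q_i\|^2\le\sum_{j=i}^{k-1}w_j(E_j-E_k+\delta),\qquad2a_j\le w_j\le Ca_j.\tag{9}$$

Split $\{-1,\dots,K\}$ greedily into consecutive blocks $B_0,\dots,B_m$, each with $\sum a_j\in[1,2)$. This is possible because $a_K=1$. We have $B_0=\{-1\}$ and $m\le\Lambda\tau$. Add $B_{m+1}=\{K+1\}$. Let $k_l$ maximize $E_j$ on $B_l$, and put $M_l=E_{k_l}$.

Apply (9) with $i=\min B_l$ and $k=k_{l+1}$. The left side is nonnegative, and the weights on $B_l$ sum to at least $2$. Hence $M_{l+1}-M_l\le C\delta$. Since $M_0=0$ and $M_{m+1}\ge0$,
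$$\sum_l(M_l-M_{l+1})_+\le\sum_l(M_{l+1}-M_l)_+\le C(m+1)\delta.$$
Apply (9) again, now with $i=k_l$:
$$\|Q_{k_{l+1}}-Q_{k_l}\|^2\le C\big((M_l-M_{l+1})_++\delta\big).$$
Summing over $l$ and using Cauchy–Schwarz,
$$\|\mathscr T(X)-T_0(X)\|^2\le C(m+1)^2\delta\le C\Lambda^3\tau^2\,d\varepsilon\log(6/\varepsilon).\qquad∎$$
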